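# A Chung-Type Law for the Trimmed Lorenz Curve under Left Truncation and Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close the product-limit estimator of a trimmed Lorenz curve can come to the true curve along a sample path. The lifetimes are strong mixing at a rate faster than any power, their distribution $F$ has a smooth positive density $f$ on the trimming window, and they are left truncated by independent variables with distribution $G$. Almost surely, the uniform error is eventually at least a constant times $n^{-1/2}(\log\log n)^{-3/2}$. If the two-point conditional laws of the lifetimes have no atoms and $\int G^{-\eta}dF<\infty$ for some $\eta>1/3$, this order is attained and we find the exact constant. It is expressed through $\int(f/G)^{1/3}dx$ and does not involve the dependence. The law holds even in models where the error is infinitely often larger than $n^{-1/2}$ by a power of $n$. An example shows that $\eta>1/3$ cannot be replaced by $\eta>0$, and that with no integrability condition the error may eventually exceed any prescribed null sequence.

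**Keywords:** Chung's law of the iterated logarithm; Lorenz curve; Small ball probability; Strong mixing; Truncated data

## Introduction

Let $X$ be a non-negative random variable with distribution function (df) $F$, quantile function $Q$ and finite positive mean. Its *Lorenz curve* [12] is

$$\bar L_F(p)=\frac1{EX}\int_0^pQ(u)\,du,\qquad 0\le p\le1,$$

the share of total income held by the poorest fraction $p$ of a population.

For independent samples, Goldie [13] and Csörgő et al. [8] developed the weak and strong approximation theory of the empirical curve. Beare and Kaji [3] recently found necessary and sufficient conditions for weak convergence. Rao and Zhao [22] and Csörgő and Zitikis [10] proved laws of the iterated logarithm (LIL) of Strassen's type. Mixing data were treated by Csörgő and Yu [9], and truncated and censored data by Tse [25]. Bolbolian Ghalibaf et al. [5] combined truncation with strong mixing. For a curve trimmed to a window $[p_0,p_1]$, they state the uniform rate $O(\sqrt{\log\log n/n})$, a Gaussian approximation and a functional LIL.

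These laws describe the largest errors. The smallest errors are the subject of laws of Chung's type [7], which are known for the empirical process (Mogulskii [18]), for integrated Brownian motion (Khoshnevisan and Shi [15]) and for weighted integrated fractional processes (Zhang [27]). We know of no such law for a Lorenz curve, even with complete independent data.

This paper proves one in the model of [5], and so shows how far the rate stated there can be improved along subsequences. Truncation raises a particular difficulty. The root-$n$ theory of the product-limit estimator rests on Woodroofe's condition $\int dF/G<\infty$ or on stronger ones [1, 14, 24, 26]. Our law continues to hold well beyond that condition, in models where the root-$n$ theory fails.

Let $X_1,X_2,\dots$ be a strictly stationary sequence of non-negative lifetimes with continuous df $F$. Let $T_1,T_2,\dots$ be i.i.d. with continuous df $G$ and independent of the lifetimes. Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of the supports. Throughout, $a_G\le a_F$. A pair $(X_i,T_i)$ is observed when $T_i\le X_i$, which has probability $\gamma>0$. From the first $n$ observed pairs $(X_i^*,T_i^*)$ one forms

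$$\hat F_n(x)=1-\prod_{i\le n:\,X_i^*\le x}\Big(1-\frac1{nC_n(X_i^*)}\Big),\qquad C_n(x)=\frac1n\sum_{i\le n}1(T_i^*\le x\le X_i^*).\tag{1.1}$$

Let $Q_n$ be the quantile function of $\hat F_n$. Fix $0<p_0<p_1<1$. As in [5], put

$$L_F(p)=\frac1\mu\int_{p_0}^pQ(u)\,du,\qquad L_n(p)=\frac1{\mu_n}\int_{p_0}^pQ_n(u)\,du,\tag{1.2}$$

where $\mu=\int_{p_0}^{p_1}Q$ and $\mu_n=\int_{p_0}^{p_1}Q_n$. We study

$$\Delta_n=\sup_{p_0\le p\le p_1}|L_n(p)-L_F(p)|.$$

**Definition 1.** The strong mixing coefficient $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(X_i:i\le k)$ and $B\in\sigma(X_i:i\ge k+m)$.

**Definition 2.** $F$ is *Pareto on the window* if $Q(p)=c(1-p)^{-\theta}$ on $[p_0,p_1]$ for some $c,\theta>0$.

Our assumptions are listed here for reference.

**A.** $\alpha(m)=O(m^{-s})$ for every $s>0$.

**B.** $F$ is twice continuously differentiable, with $f=F'>0$, on a neighbourhood of $[Q(p_0),Q(p_1)]$.

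**C.** For every $k\ge1$, the conditional law of $X_{k+1}$ given $X_1$ almost surely has no atoms.

**D.** $\int G^{-\eta}dF<\infty$ for some $\eta>1/3$.

Assumptions **A** and **B** follow from those of Theorem 3 in [5]. Assumption **C** holds whenever the pairs $(X_1,X_{k+1})$ have densities. Woodroofe's condition is **D** with $\eta=1$.

## Results

Khoshnevisan and Shi [15] proved that, for a standard Brownian motion $B$, the limit

$$\kappa=-\lim_{\varepsilon\to0}\varepsilon^{2/3}\log P\Big(\sup_{0\le t\le1}\Big|\int_0^tB(s)\,ds\Big|\le\varepsilon\Big)\tag{2.1}$$

exists in $(0,\infty)$. Set

$$K=\kappa\int_{Q(p_0)}^{Q(p_1)}\Big(\frac{f(x)}{G(x)}\Big)^{1/3}dx.$$

The first theorem needs no integrability condition on $G$.

**Theorem 1.** Under **A** and **B** there is a constant $c>0$ such that

$$\liminf_{n\to\infty}\sqrt n\,(\log\log n)^{3/2}\Delta_n\ge c\quad a.s.$$

If **C** also holds, one may take $c=\sqrt\gamma\,K^{3/2}/\mu$.

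**Proof.** See the Appendix. □

The bound passes to the ordinary Lorenz curve. Let $\bar L_n$ and $\bar\mu_n$ be defined by (1.2) with $p_0=0$ and $p_1=1$.

**Corollary 1.** Assume **A**, **C** and $EX<\infty$, and let **B** hold for every window. Then almost surely

$$\liminf_{n\to\infty}\sqrt n\,(\log\log n)^{3/2}\sup_{[0,1]}|\bar L_n-\bar L_F|\ge\frac{\sqrt\gamma}{EX}\Big(\kappa\int_{a_F}^{b_F}(f/G)^{1/3}dx\Big)^{3/2},$$

where the right side may be infinite.

**Proof.** Fix a window. Let $d_n$ be the uniform distance on it from $\int_{p_0}^\cdot Q_n$ to the span of $1$ and $\int_{p_0}^\cdot Q$. Then $\bar\mu_n\sup|\bar L_n-\bar L_F|\ge d_n$. Along any subsequence on which the supremum tends to zero, $\bar\mu_n\to EX$, because $\bar\mu_n(\bar L_n(p_1)-\bar L_n(p_0))=\mu_n\to\mu$. Apply (3.10) below and let the window increase to $(0,1)$. □

Our main result says that Theorem 1 is exact. Put

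$$\rho=\sup\Big\{r\le2:\int G^{1-r}dF<\infty\Big\},$$

so that **D** means $\rho>4/3$.

**Theorem 2.** Under **A**–**D**,

$$\liminf_{n\to\infty}\sqrt n\,(\log\log n)^{3/2}\Delta_n=\frac{\sqrt\gamma}{\mu}K^{3/2}\quad a.s.\tag{2.2}$$

If moreover $\rho<2$ and $F$ is not Pareto on the window, then for every $\varepsilon>0$, almost surely $\Delta_n\ge n^{1/\rho-1-\varepsilon}$ infinitely often.

**Proof.** See the Appendix. □

The covariance of the Lorenz process involves all lags, but the constant in (2.2) is the same as for independent data. Remark 1 in the Appendix shows that this can fail without **C**.

As an example, take independent uniform lifetimes and $G(x)=x^2$ on $[0,1]$. Then $\rho=3/2$. Almost every path has $\Delta_n\ge n^{-1/3-\varepsilon}$ infinitely often, and it also satisfies (2.2). This model meets the hypotheses of Theorem 1 in [5], so the upper bound stated there needs a further condition at the left endpoint.

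The last theorem shows that a condition of type **D** is needed in Theorem 2.

**Theorem 3.** There is a Lipschitz df $F$ satisfying **B** for which the following hold with i.i.d. lifetimes.

(i) For every positive sequence $r_n\to0$ there is a continuous $G$, with $a_G=a_F$ and $b_G\le b_F$, such that $\Delta_n/r_n\to\infty$ a.s.

(ii) There is a continuous $G$, with the same endpoint properties and with $\int G^{-\eta}dF<\infty$ for all $\eta<1/100$, such that almost surely $\Delta_n\ge n^{-1/7}$ for all large $n$.

**Proof.** See the Appendix. □

Thus the best threshold in **D** lies between $1/100$ and $1/3$. We do not determine it, and we do not prove equality in Corollary 1.

## Appendix

We split the error into a Gaussian part and a scalar $Z_N$, which carries the effect of the left endpoint. The scalar may be much larger than $N^{-1/2}$. Under **D**, however, it decreases only in very small steps. We show that it crosses zero at some of the rare times when the Gaussian part is small.

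**Notation.** We index statistics by the number $N$ of pairs before truncation. Since $n/N\to\gamma$ a.s., returning to $n$ only produces the factor $\sqrt\gamma$. Write $\ell=\ell_N=\log\log N$ and $\|\cdot\|$ for the supremum norm. The positive constants $c,C$ may change from line to line.

Let $U_i=F(X_i)$, $V_i=G(T_i)$ and $g=G\circ Q$. The function $g$ is positive and nondecreasing on $(0,1)$. Put

$$\delta_i=1(V_i\le g(U_i)),\qquad\pi(u)=(1-u)g(u),\qquad\Lambda(u)=-\log(1-u),$$

$$R_N(u)=\sum_{j\le N}1(V_j\le g(u),\,U_j\ge u),\qquad H_N(u)=-\sum_{i\le N:\ \delta_i=1,\ U_i\le u}\log\Big(1-\frac1{R_N(U_i)}\Big).$$

Then $Q_N(p)=Q(\inf\{u:H_N(u)\ge\Lambda(p)\})$ a.s. Assumptions **A** and **B** are in force from now on. Fix $0<a<p_0$ and $p_1<b<1$ with $Q\in C^2[a,b]$ and $Q'>0$ there.

The pairs $(U_i,V_i)$ have mixing coefficients at most $\alpha(m)$. For a function $\varphi$ of a pair, write $\varphi_i=\varphi(U_i,V_i)$. We have $|\mathrm{Cov}(\varphi_0,\varphi_k)|\le\min(2\|\varphi\|E|\varphi|,\,4\alpha(k)\|\varphi\|^2)$, and therefore

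$$\sum_{k\in\mathbb Z}|\mathrm{Cov}(\varphi_0,\varphi_k)|\le C_\theta\|\varphi\|^{1+\theta}(E|\varphi|)^{1-\theta},\qquad0<\theta<1.\tag{3.1}$$

Let $\Gamma(\varphi,\psi)=\sum_k\mathrm{Cov}(\varphi_0,\psi_k)$.

The usual influence function of the cumulative hazard (see [24]) is

$$\xi_u=\frac{\delta\,1(U\le u)}{\pi(U)}-\int_0^u\frac{1(V\le g(s),\,U\ge s)}{(1-s)\pi(s)}\,ds.$$

Let $\mathcal B=\sigma(U_i,\,V_i\vee g(a):i\ge1)$. Integrating over $V$ gives

$$\chi:=E(\xi_a\mid\mathcal B)=1(V\le g(a))\,\frac{1(U\le a)-a}{\pi(a)}.$$

Set $\zeta=\xi_a-\chi$, and $\psi_u=\xi_u-\zeta$ for $u\in[a,b]$. The $\psi_u$ are uniformly bounded and $\mathcal B$-measurable. Given $\mathcal B$, the $\zeta_i$ are independent and centred, with $E(|\zeta_i|\mid\mathcal B)\le C$. Finally, define

$$Z_N=H_N(a)-\Lambda(a)-\frac1N\sum_{i\le N}\chi_i,\qquad y_N(u)=\frac1{\sqrt N}\sum_{i\le N}\psi_u(U_i,V_i),\qquad S_N=\sum_{i\le N}\zeta_i.$$

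**Lemma 1.** $Z_N\to0$ a.s. Under **D** there is $c>0$ such that $Z_{N+1}\ge Z_N-O(N^{-1/2-c})$ a.s.

**Proof.** If $2^k\le N<2^{k+1}$ and $U_i\le a$, then

$$R_N(U_i)\ge B_{ik}:=\#\{j\le2^k:U_j>a,\ V_j\le g(U_i)\}.$$

Given the $U$'s, $B_{ik}$ is binomial and independent of $\delta_i$. Almost surely it has at least $(1-a)2^{k-1}$ trials for all large $k$. Consider the pairs $(i,k)$ with that many trials for which $i<2^{k+1}$, $U_i\le a$, $\delta_i=1$ and $B_{ik}<(1-a)2^{k-2}g(U_i)$. By Chernoff's bound their expected number is at most

$$\int_0^a\sum_k2^{k+1}g(u)e^{-c2^kg(u)}du<\infty.$$

Put $\omega_i=\delta_i/g(U_i)$. It follows that, eventually, $1/R_N(U_i)\le C\omega_i/N$ for every term of $H_N(a)$.

We have $E\,\omega_i1(U_i\le u)=u$, and so $\max_{i\le N}\omega_i=o(N)$. The ergodic theorem gives $\limsup H_N(u)\le Cu$ for $u\le a$. Since $R_N/N\to\pi$ uniformly, also $H_N(a)-H_N(u)\to\Lambda(a)-\Lambda(u)$. Letting $u\to0$ proves $Z_N\to0$.

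A new pair raises each $R_N(U_i)$ by at most one and may add a positive term. Hence $H_{N+1}(a)\ge H_N(a)-CN^{-2}\sum_{i\le N}\omega_i^2$. Under **D**, $E\omega_i^r=\int g^{1-r}<\infty$ for some $r\in(4/3,2]$. Thus $\sum\omega_i^2\le(\sum\omega_i^r)^{2/r}=O(N^{2/r})$, and $2/r-2<-1/2$. The average of the $\chi_i$ changes by $O(1/N)$. □

We use the following theorem of Philipp and Pinzur [20] and Dhompongsa [11]. Let a stationary sequence in $\mathbb R^d$ have a continuous df and satisfy the mixing rate **A**. On a suitable space, its unnormalized empirical process is then a.s. uniformly within $O(N^{1/2}(\log N)^{-\lambda})$ of a Kiefer process with the corresponding long-run covariance, for some $\lambda>0$. Put $e_N=N^{-1/2}(\log N)^{-\lambda}$.

**Lemma 2.** There is a Brownian motion $W(t)$ in $C[a,b]$, with covariance $\Gamma(\psi_u,\psi_v)$ at time one, such that $w_t=W(t)/\sqrt t$ satisfies almost surely

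$$\|y_N-w_N\|=O((\log N)^{-\lambda}),\qquad\|H_N-\Lambda-Z_N-N^{-1/2}w_N\|=O(e_N).\tag{3.2}$$

Moreover, $\|w_t\|=O(\sqrt{\ell_t})$, the Hölder norm of $w_N$ of order $1/5$ is $O(\sqrt{\log N})$, and

$$\|w_s-w_t\|=O(\ell_t^{-2})\quad\text{uniformly for }t\le s\le t(1+C\ell_t^{-5}).\tag{3.3}$$

**Proof.** Apply the quoted theorem to $(U_i,V_i,V_i-g(U_i))$, whose marginals are continuous. Let $F_N^*(u)=N^{-1}\sum_{i\le N}\delta_i1(U_i\le u)$. The quantities $F_N^*$, $R_N$ and $\sum\chi_i$ are linear combinations of values and one-sided limits of the trivariate empirical df. Since $1/\pi$ has bounded variation on $[a,b]$, integration by parts makes $y_N$ a bounded linear image of the empirical process. Let $W$ be the same image of the Kiefer process. This gives the first part of (3.2).

By (3.1), the increments of $w_1$ have variance at most $C|u-v|^{1/2}$, so its Hölder norm is finite. The three bounds on $w$ follow from the inequalities of Fernique and Lévy and the Borel–Cantelli lemma. For (3.3), one divides $[2^k,2^{k+1}]$ into $O(\log^5k)$ equal intervals. In the same way, the Gaussian approximant of $N^{-1/2}(R_N-N\pi)$ has Hölder norm $O(\sqrt{\log N})$ as a function of $u+g(u)$.

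Expanding $-\log(1-1/R_N)$ about $R_N=N\pi$ gives

$$H_N(u)-\Lambda(u)-Z_N-\frac{y_N(u)}{\sqrt N}=-\int_a^u\frac{R_N/N-\pi}{\pi^2}\,d(F_N^*-EF_N^*)+O(\ell/N).$$

Divide $[a,b]$ into $O(N^{1/4})$ intervals on which $u+g(u)$ varies by at most $N^{-1/4}$. Then $R_N/N-\pi$ is within $O(e_N)$ of a step function of size $O(\sqrt{\ell/N})$. By integration by parts, each step contributes $O(\ell/N)$ to the integral. The total is $O(e_N)$. □

Put $q(u)=(1-u)Q'(u)$ and

$$I(p)=\int_{p_0}^pQ,\qquad I_N(p)=\int_{p_0}^pQ_N,\qquad Y_t(p)=\int_{p_0}^pq\,w_t.$$

Let $d_N$ be the uniform distance on $[p_0,p_1]$ from $I_N$ to $\mathrm{span}\{1,I\}$. Clearly $\mu_N\Delta_N\ge d_N$.

**Lemma 3.** Almost surely, uniformly in $p\in[p_0,p_1]$ and with $v=1-e^{Z_N}(1-p)$,

$$Q_N(p)=Q(v)-N^{-1/2}q(v)w_N(v)+O(e_N),\tag{3.4}$$

$$I_N(p)-I(p)=-Z_N\int_{p_0}^pq-N^{-1/2}Y_N(p)+O(e_N+Z_N^2).\tag{3.5}$$

In particular $\mu_N\to\mu$. If $F$ is not Pareto on the window, then

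$$d_N\ge c|Z_N|-O(\sqrt{\ell/N}).\tag{3.6}$$

**Proof.** We have $\Lambda(v)+Z_N=\Lambda(p)$. Put $u_\pm=v-N^{-1/2}(1-v)w_N(v)\pm Ce_N$. For large $C$, Lemmas 1 and 2 give $H_N(u_-)<\Lambda(p)<H_N(u_+)$ eventually. This proves (3.4).

Next, $v-p=-(1-p)Z_N+O(Z_N^2)$. Replacing $v$ by $p$ in the second term of (3.4) costs $O(N^{-1/2}|Z_N|^{1/5}\sqrt{\log N})$. This is $O(e_N)$ when $|Z_N|\le N^{-1/8}$, and $O(Z_N^2)$ otherwise. Integration gives (3.5).

Finally, $\int_{p_0}^\cdot q$ belongs to $\mathrm{span}\{1,I\}$ exactly when $(1-p)Q'=\theta Q$ for some $\theta$, which is the Pareto case. This gives (3.6). □

The exception reflects the invariance of the Pareto Lorenz curve under truncation at a fixed point, noted by Bhattacharya [4].

We turn to small balls. For a centred Gaussian process $Y$ on an interval, let $\Psi_Y(\varepsilon)=-\log P(\|Y\|\le\varepsilon)$. Royen's inequality [23] states that symmetric convex sets are nonnegatively correlated under a centred Gaussian law. Hence, for jointly Gaussian processes,

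$$\Psi_{Y+Y'}(\varepsilon+\varepsilon')\le\Psi_Y(\varepsilon)+\Psi_{Y'}(\varepsilon').\tag{3.7}$$

This use of correlation inequalities goes back to Li [16]. A process of finite rank has $\Psi(\varepsilon)=O(\log(1/\varepsilon))$, so adding one does not change $\lim\varepsilon^{2/3}\Psi_Y(\varepsilon)$.

For $M=2,4,8,\dots$, divide the interval into $M$ parts of length $h$. Let $\Sigma_M(Y)$ be the covariance matrix of

$$h^{-3/2}\{Y(p+h)-2Y(p)+Y(p-h)\},$$

as $p$ runs over the interior grid points. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. The next lemma is a supremum-norm analogue of the $L_2$ comparison principles surveyed in [19]. Its chaining step is standard; see [2].

**Lemma 4.** Let $Y,Y^{(1)},Y^{(2)},\dots$ be continuous centred Gaussian processes, all satisfying $\mathrm{tr}\,\Sigma_M\le C_0M$ for every $M$. Suppose that $\lim_{\varepsilon\to0}\varepsilon^{2/3}\Psi_{Y^{(k)}}(\varepsilon)=K_k\to K_\infty$ and

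$$\lim_{k\to\infty}\limsup_{M\to\infty}M^{-1}\|\Sigma_M(Y)-\Sigma_M(Y^{(k)})\|_1=0.$$

Then $\varepsilon^{2/3}\Psi_Y(\varepsilon)\to K_\infty$.

**Proof.** Take the interval to be $[0,1]$. Fix $\theta,\tau>0$ and $D\ge1$, and let $Y'=Y^{(k)}$ be such that the upper limit is less than $\tau$. For small $\varepsilon$, choose a dyadic $M\in[D\varepsilon^{-2/3},2D\varepsilon^{-2/3})$.

Make $Y$ and $Y'$ jointly Gaussian by writing their normalized second differences as $\Sigma_M(Y)^{1/2}z$ and $\Sigma_M(Y')^{1/2}z$, with the same standard normal vector $z$. The Powers–Størmer inequality [21] states that $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for positive semidefinite matrices. So $\Xi=Y-Y'$ has $\mathrm{tr}\,\Sigma_M(\Xi)\le\tau M$.

Let $v_l$ be the sum of the variances of the unnormalized second differences of $\Xi$ on the grid with $2^lM\ge2$ parts. Then

$$v_l\le4C_04^{-l}M^{-2}\quad(l>0),\qquad v_l\le16^{|l|}\tau M^{-2}\quad(l\le0).$$

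The second bound holds because coarse second differences are convolutions of fine ones with triangular weights of total mass $4^{|l|}$.

By the Faber–Schauder expansion, $\|\Xi\|\le\theta\varepsilon$ if both endpoint values are at most $\theta\varepsilon/2$ in modulus and all second differences at level $l$ are at most $x_l=\theta\varepsilon2^{-|l|/2}/10$ in modulus. Also $-\log P(|N(0,v)|\le x)\le C\log(1+v/x^2)$. Royen's inequality and concavity give

$$\begin{aligned}\Psi_\Xi(\theta\varepsilon)&\le O\Big(\log\frac1\varepsilon\Big)+C\sum_l2^lM\log\Big(1+\frac{v_l}{2^lMx_l^2}\Big)\\&\le C\varepsilon^{-2/3}\Big\{o(1)+\frac{C_0}{\theta^2D^2}+D\sum_{l\ge0}2^{-l}\log\Big(1+\frac{100\cdot64^l\tau}{\theta^2}\Big)\Big\}.\end{aligned}$$

Choose $D$ large and then $\tau$ small, so that this is at most $\theta\varepsilon^{-2/3}$. Apply (3.7) to $Y=Y'+\Xi$ and to $Y'=Y-\Xi$. Then let $k\to\infty$ and $\theta\to0$. □

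**Lemma 5.** Let $Y$ be the restriction of $Y_1$ to a nondegenerate closed interval $\mathcal I\subset[p_0,p_1]$, and put $K_{\mathcal I}=\liminf_{\varepsilon\to0}\varepsilon^{2/3}\Psi_Y(\varepsilon)$. Then $K_{\mathcal I}>0$. Under **C** the limit exists, and

$$K_{\mathcal I}=\kappa\int_{\mathcal I}\sigma^{2/3}du,\qquad\sigma^2=Q'^2/g.$$

In particular, under **C**, $K_{[p_0,p_1]}=K$.

**Proof.** Let $\tau_i$ be the tent function of height one and half-width $h$ at the $i$th grid point. The function $u\mapsto q(u)\psi_u$ is uniformly Lipschitz, apart from a jump of size $\delta Q'(U)/g(U)$ at $U$. So $\Sigma_M(Y)$ is the $\Gamma$-covariance matrix of functions of the form

$$h^{-1/2}\delta\,Q'(U)\tau_i(U)/g(U)+O(h^{1/2}).$$

The main terms have $\Gamma$-covariance matrix

$$\Sigma_M'=\Sigma_M^\sigma-\Pi+\sum_{k\ge1}(P_k+P_k^{\mathsf T}).$$

Here $\Sigma_M^\sigma(i,j)=h^{-1}\int\sigma^2\tau_i\tau_j$, the matrix $\Pi$ is positive semidefinite of rank one and trace $O(1)$, and

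$$P_k(i,j)=h^{-1}\mathrm{Cov}\big((Q'\tau_i)(U_1),(Q'\tau_j)(U_{k+1})\big).$$

Let $r_{ki}$ be the Euclidean norm of row $i$ of $P_k$. The absolute row sums are bounded, so $r_{ki}\le C$. For any choice of signs, $\sum\pm Q'\tau_j$ is uniformly bounded. The covariance inequality therefore gives $\sum_i|\sum_j\pm P_k(i,j)|\le CM\alpha(k)$. Average over the signs and use Khinchin's inequality, a device of Bradley [6]. We obtain

$$\|P_k\|_1\le\sum_ir_{ki}\le CM\alpha(k),\qquad\|P_k\|_2^2\le CM\alpha(k).\tag{3.8}$$

Thus $\mathrm{tr}\,\Sigma_M'$ and $\|\Sigma_M'\|_2^2$ are $O(M)$. By (3.1), the $O(h^{1/2})$ terms have total $\Gamma$-variance $O(1)$. The Cauchy–Schwarz inequality gives

$$\|\Sigma_M(Y)-\Sigma_M'\|_1=O(\sqrt M).\tag{3.9}$$

Since $Q'\tau_i\ge0$, we have $\mathrm{tr}\,P_k\ge-C\min(1,M\alpha(k))$. Hence $\mathrm{tr}\,\Sigma_M'\ge cM$ for large $M$. Together with the Hilbert–Schmidt bound, this shows that at least $cM$ eigenvalues of $\Sigma'_M$ exceed $c$. By (3.9) the same is true of $\Sigma_M(Y)$. On $\{\|Y\|\le\varepsilon\}$, the vector of normalized second differences has squared length at most $CM^4\varepsilon^2$. Take $M$ of the order of a small multiple of $\varepsilon^{-2/3}$. The lower tail bound for a chi-square variable gives $P(\|Y\|\le\varepsilon)\le e^{-cM}$. So $K_{\mathcal I}>0$.

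Now assume **C**. Let $\nu_u$ be the conditional law of $U_{k+1}$ given $U_1=u$. Minkowski's inequality and the absence of atoms give, for each $k$,

$$\sum_ir_{ki}\le CM\int_0^1\max_j\nu_u(\mathrm{supp}\,\tau_j)^{1/2}du+C\sqrt M=o(M).$$

By (3.8) and (3.9), $\|\Sigma_M(Y)-\Sigma_M^\sigma\|_1=o(M)$.

Let positive step functions $\sigma_k$ converge uniformly to $\sigma$, and put $Y^{(k)}(p)=\int_{\mathcal I}(p-u)_+\sigma_k(u)\,dB(u)$. Then $\Sigma_M(Y^{(k)})=\Sigma_M^{\sigma_k}$, and $\|\Sigma_M^{\sigma_k}-\Sigma_M^\sigma\|_1\le M\|\sigma_k^2-\sigma^2\|$. Up to a process of finite rank, $Y^{(k)}$ consists of independent scaled integrated Brownian motions, one on each step. As in [17], scaling and (2.1) give its constant, $\kappa\int\sigma_k^{2/3}$. Lemma 4 yields the formula for $K_{\mathcal I}$, and the substitution $x=Q(u)$ yields $K$. □

**Proof of Theorem 1.** We first show that, for every finite-dimensional space $\mathcal E\subset C(\mathcal I)$,

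$$\liminf_{t\to\infty}\ell_t^{3/2}\,\mathrm{dist}_{\mathcal I}(Y_t,\mathcal E)\ge K_{\mathcal I}^{3/2}\quad a.s.$$

By (3.3) it suffices to consider $O(\log^5k)$ times in each interval $[2^k,2^{k+1}]$. Since $\|Y_t\|=O(\sqrt\ell)$, we may replace $\mathcal E$ by an $\ell^{-2}$-net of its ball of radius $\ell$. Such a net can be chosen with at most $\ell^C$ points. Let $x<K_{\mathcal I}^{3/2}$. By Anderson's inequality, the probability that $Y_t$ lies within $x\ell^{-3/2}$ of a given point is at most $e^{-\theta\ell}$, for some $\theta>1$. Since $\ell=\log k+O(1)$, the Borel–Cantelli lemma proves the claim.

Suppose $F$ is not Pareto on the window. Only those $N$ with $d_N\le N^{-1/2}$ matter, and for them (3.6) gives $Z_N=O(\sqrt{\ell/N})$. By (3.5),

$$d_N\ge N^{-1/2}\,\mathrm{dist}\Big(Y_N,\ \mathrm{span}\Big\{1,I,\int_{p_0}^\cdot q\Big\}\Big)-O(e_N).$$

Suppose $F$ is Pareto on the window. Take $\mathcal I\subset(p_0,p_1)$. For $v\in\mathcal I$ and large $N$, the point $p(v)=1-e^{-Z_N}(1-v)$ lies in the window, and $Q(p(v))$ is a constant multiple of $Q(v)$. Hence $I\circ p\in\mathrm{span}\{1,I\}$ on $\mathcal I$. Integrating (3.4) gives

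$$I_N(p(v))=\text{const}+e^{-Z_N}\{I(v)-N^{-1/2}Y_N(v)\}+O(e_N).$$

So $d_N\ge e^{-Z_N}N^{-1/2}\,\mathrm{dist}_{\mathcal I}(Y_N,\mathrm{span}\{1,I\})-O(e_N)$.

In both cases Lemma 5 bounds $\liminf\sqrt N\ell^{3/2}d_N$ below by a positive constant. Under **C**, letting $\mathcal I$ increase to the window gives

$$\liminf_{N\to\infty}\sqrt N\,\ell^{3/2}d_N\ge K^{3/2}\quad a.s.\tag{3.10}$$

The theorem follows from $\mu_N\Delta_N\ge d_N$. □

**Remark 1.** Let $X_{i+1}=X_i$ with probability $1/2$, and otherwise let $X_{i+1}$ be a new draw from $F$. Then **A** holds and $P_k=2^{-k}(\Sigma_M^{Q'}-\Pi)$. The proofs above apply with $\sigma^2=Q'^2(1/g+2)$. They give a lower bound strictly larger than the right side of (2.2).

Theorem 2 needs two lemmas on $Z_N$. Fix $0<\beta\le10^{-3}$. Let $\mathbb U_N$ be the empirical df of $U_1,\dots,U_N$. By the Kiefer approximation, the event

$$\Omega_N=\Big\{\sup_u|\mathbb U_N(u)-u|\le N^{-1/2}\log N\Big\}$$

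almost surely occurs for all large $N$.

**Lemma 6.** Under **C** and **D**, $P(\Omega_N,\ |NZ_N-S_N|>N^{1/\rho-\beta})=O(N^{-\beta})$.

**Proof.** Choose $r\in(4/3,\rho)$ with $1/r<1/\rho+10^{-4}$. Put

$$\vartheta=1/100,\qquad\tau=N^{-1/r-\vartheta},\qquad\varepsilon=N^{1/r-1}\in[N^{-1/2},N^{-1/4}].$$

We show that on $\Omega_N$, outside an event of probability $O(N^{-\vartheta})$, the quantity

$$Z_N-S_N/N=H_N(a)-\Lambda(a)-N^{-1}\sum\xi_a(U_i,V_i)$$

is bounded in modulus by a variable with mean $O(\varepsilon N^{-\vartheta/3})$. Markov's inequality then gives the lemma.

Let $A=\{u\le a:g(u)\ge\tau\}$, an interval. The rest of $(0,a]$ has length at most $C\tau^{r-1}\le C\varepsilon N^{-\vartheta/3}$. This also bounds, up to a constant, its mean absolute contribution to $\Lambda(a)$ and to $\xi_a$. It contains an observed $U_i$ with probability at most $CN\tau^r\le CN^{-\vartheta}$. So we may restrict all sums and integrals to $A$.

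Write $z=R_N/(N\pi)-1=z_1+z_2$, where

$$z_1(u)=\frac1{N\pi(u)}\sum_{j:\,U_j\ge u}\{1(V_j\le g(u))-g(u)\},\qquad z_2(u)=\frac{u-\mathbb U_N(u-)}{1-u}.$$

Condition on the $U$'s, and suppose that $\Omega_N$ holds. By Bernstein's inequality, with probability $1-O(1/N)$ we have $|z(U_i)|\le C\log N/\sqrt{Ng(U_i)}$ for all $U_i\in A$. After expanding the logarithms, the remaining error is $O(D_0\log^2N)-D_1-D_2-D_3$, where

$$D_0=\sum_{U_i\in A}\frac{\delta_i}{(Ng(U_i))^2},\qquad D_1=\sum_{U_i\in A}\frac{(\delta_i-g(U_i))z(U_i)}{N\pi(U_i)},$$

$$D_2=\int_Az_1\,d\nu,\qquad D_3=\int_Az_2\,d\nu,\qquad\nu(du)=\frac{d\mathbb U_N(u)-du}{1-u}.$$

First, $ED_0=N^{-1}\int_Ag^{-1}\le CN^{-1}\tau^{r-2}\le C\varepsilon^2N^\vartheta$.

In $D_1$, the terms coming from $j=i$ in $z_1(U_i)$ have total mean at most $C\,ED_0$. By **C** there are no ties. After these terms are removed, the summands taken in decreasing order of $U_i$ are therefore martingale differences, given the $U$'s. The second moment of their sum on $\Omega_N$ is at most

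$$CN^{-2}\log^2N\int_Ag^{-2}\le CN^{-2}\tau^{r-3}\log^2N\le C\varepsilon^3N^{2\vartheta}.$$

Given the $U$'s, $D_2$ is the centred average of the independent variables

$$\int_A1(g(u)\ge V_j,\ u\le U_j)\,\frac{\nu(du)}{\pi(u)}.$$

Since $g$ is monotone, integration by parts bounds each of these by $CN^{-1/2}\log N/\max(V_j,\tau)$. Hence $E(D_2^2;\Omega_N)\le C\log^2N/(N^2\tau)\le C\varepsilon^2N^{-2/5}$.

Finally, the squared jumps of $\mathbb U_N$ sum to $1/N$, so integration by parts gives $|D_3|\le C\log^2N/N$. All four bounds are sufficient. □

Let $S_N^\circ$ be a random walk whose steps are independent copies of $\zeta$, and put $s_N=E|S_N^\circ|$. This sequence is nondecreasing and subadditive. The Marcinkiewicz–Zygmund inequality gives

$$s_{jN}\ge c\sqrt j\,s_N\qquad(j\ge1).\tag{3.11}$$

**Lemma 7.** Assume **D** and $P(\zeta\ne0)>0$. For infinitely many $m$, at least $cm$ integers $k\in[m,2m]$ have the following two properties, with $N=2^k$.

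(a) $s_N\ge N^{1/\rho-\beta/5}$.

(b) For every power of two $J\le N$ there is an integer $t\in[N,961N]$ such that, with $x=s_N/(160J)$,

$$P(S_t^\circ>4x,\ S_{t+2N/J}^\circ<-4x)\ge cJ^{-2}.$$

**Proof.** We first show that $\limsup\log s_N/\log N=1/\rho$. For $1<r<\rho$, Minkowski's inequality gives $E|\zeta|^r\le C\int g^{1-r}<\infty$, and so $s_N=O(N^{1/r})$. If $\rho=2$, the lower bound is (3.11).

Let $\rho<2$, and suppose that $s_N=O(N^{1/r})$ for some $r\in(\rho,2)$. By the Marcinkiewicz–Zygmund inequality, the largest absolute value among $N$ steps has mean $O(N^{1/r})$. Hence $P(|\zeta|>x)=O(x^{-r})$. Direct integration gives $E(\xi_a\mid U,\delta)=\delta/g(U)$ on $\{U\le a\}$. Jensen's inequality now yields $\int g^{1-r'}<\infty$ for all $r'<r$, which contradicts the definition of $\rho$.

Take $m\to\infty$ along a sequence with $s_{2^m}=2^{m(1/\rho+o(1))}$. Property (a) holds for $m\le k\le(1+\beta/10)m$. Over these $k$, the nonnegative numbers $\log_2(s_{2N}/s_N)$ have average at most $1/\rho+o(1)<0.76$. So at least a tenth of them are at most $0.9$. For such $N$,

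$$\int_0^\infty P(S_N^\circ>y)P(S_N^\circ<-y)\,dy=\frac{2s_N-s_{2N}}4\ge\frac{s_N}{30}.$$

The range $y\le s_N/20$ contributes at most $s_N/80$. The remaining range contributes at most $P(\pm S_N^\circ>s_N/20)\,s_N/2$, for either sign. Therefore

$$P(S_N^\circ>s_N/20)\ge1/24,\qquad P(S_N^\circ<-s_N/20)\ge1/24.$$

With probability at least $c$, we have $s_N/20<S_N^\circ\le48s_N$, and each of the next 960 blocks of length $N$ has sum below $-s_N/20$. On this event $S_N^\circ>4x$ and $S_{961N}^\circ<0$. So some fixed multiple $t$ of $N/J$ in $[N,961N]$ satisfies

$$P(S_t^\circ>4x\ge S_{t+N/J}^\circ)\ge c/J.$$

A union bound gives $P(S_{N/J}^\circ<-8x)\ge1/(24J)$. Property (b) follows by independence of the increments. □

**Proof of Theorem 2.** Theorem 1 gives the lower bound in (2.2). For the upper bound, define

$$(\mathcal Lw)(p)=\int_{p_0}^pqw-L_F(p)\int_{p_0}^{p_1}qw.$$

By (3.5), along any sequence on which $Z_N=O(e_N)$,

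$$\mu_N(L_N-L_F)=-N^{-1/2}\mathcal Lw_N+O(e_N).\tag{3.12}$$

Fix $A>K^{3/2}$, and suppose first that $P(\zeta\neq0)>0$. Let $m\to\infty$ along the sequence of Lemma 7. Take a power of two $J\in[\log^5m,2\log^5m)$. Among the integers provided by that lemma, select $k_1<\dots<k_d$ with gaps at least $\log^2m$ and $d=m^{1-o(1)}$. Put $N_j=2^{k_j}$, and let $t_j,x_j$ be as in (b). Set $t_j'=t_j+2N_j/J$ and $t_0=t_0'=0$. For $j\ge1$, all these times have $\ell=\log m+O(1)$.

*Step 1: the Gaussian part is small for many $j$.* The process $\mathcal Lw_1$ differs from $Y_1$ by a process of rank one. By Lemma 5, the independent events

$$\|\mathcal L(W(t_j)-W(t_{j-1}))\|\le A\sqrt{t_j}\,(\log m)^{-3/2}$$

each have probability at least $m^{-\theta}$, for some $\theta<1$. The gaps ensure that $\max_j\|W(t_{j-1})\|/\sqrt{t_j}\le1/m$ with probability tending to one. By (3.2), the set

$$\mathcal J=\{j:\|\mathcal Ly_{t_j}\|\le A(\log m)^{-3/2}+(\log m)^{-2}\}$$

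has at least $m^{(1-\theta)/2}$ elements with probability tending to one. This set is $\mathcal B$-measurable.

*Step 2: given $\mathcal B$, the walk $S$ behaves like $S^\circ$.* Let $N=N_j$ and $\varphi_l=E(e^{iy\zeta_l/s_N}\mid\mathcal B)-1$, a function of $(U_l,V_l)$. Use the conditional centring of $\zeta_l$, property (a), and a moment of order $r$ close to $\rho$. They give

$$|\varphi_l|\le C|y|/s_N,\qquad E|\varphi_l|\le C|y|^rs_N^{-r}\le C(1+y^2)N^{\beta-1}.$$

For a block of $n'\le1000N$ consecutive indices, $|\prod(1+\varphi_l)-\exp\sum\varphi_l|\le\sum|\varphi_l|^2$. The same holds with $E\varphi_l$ in place of $\varphi_l$. By (3.1) with $\theta=1/10$, the variance of $\sum\varphi_l$ is at most $C(1+y^2)^2N^{-2/5}$. Since $\mathrm{Re}\,\varphi_l\le0$,

$$E\Big|\prod(1+\varphi_l)-(1+E\varphi_1)^{n'}\Big|\le C(1+y^2)^2N^{-1/5}.$$

Let $\mathbf S$ be the vector of sums of $\zeta_l/s_N$ over one or two disjoint blocks of this kind. Let $\mathbf S^\circ$ be its counterpart for independent steps. Fourier inversion gives, for smooth compactly supported $\Phi$,

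$$E\big|E(\Phi(\mathbf S)\mid\mathcal B)-E\Phi(\mathbf S^\circ)\big|\le CN^{-1/5}\int(1+|y|)^4|\hat\Phi(y)|\,dy.\tag{3.13}$$

We apply this to indicators smoothed at scale $c/J$ and cut off at radius $J^3$. The right side is then at most $J^C2^{-m/5}$. By Markov's inequality, the cutoff changes $E\Phi(\mathbf S^\circ)$ by $O(J^{-3})$.

By (3.11) and the gaps, $P(|S_{t_{j-1}'}^\circ|>x_j/2)=O(m^{-2})$. Apply (3.13) to a smoothed indicator of a bounded interval, for which no cutoff is needed. It shows that, with probability tending to one,

$$|S_{t_{j-1}'}|\le x_j\quad\text{for all }j.\tag{3.14}$$

Next consider the events

$$B_j=\{S_{t_j}-S_{t_{j-1}'}>2x_j,\ \ S_{t_j'}-S_{t_{j-1}'}<-2x_j\}.$$

By (b), the corresponding event for $S^\circ$, with $3x_j$ in place of $2x_j$, has probability at least $cJ^{-2}$. So (3.13) shows that, with probability tending to one, $P(B_j\mid\mathcal B)\ge cJ^{-2}$ for all $j$.

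*Step 3: a crossing occurs while the Gaussian part is small.* The events $B_j$ are independent given $\mathcal B$, and $m^{(1-\theta)/2}J^{-2}\to\infty$. Hence, with probability tending to one, $B_j$ occurs for some $j\in\mathcal J$. By Lemma 6 and (a), we may also require $|tZ_t-S_t|\le x_j/2$ at $t=t_j$ and $t=t_j'$, for all $j$. Together with (3.14), this gives an index $j\in\mathcal J$ such that

$$Z_{t_j}>x_j/(2t_j),\qquad Z_{t_j'}<0.\tag{3.15}$$

Since the probability tends to one, almost surely such an index exists for infinitely many $m$.

Let $N$ be the first integer after $t_j$ with $Z_N<0$. Lemma 1 gives $Z_N=O(e_N)$. Since $N\le t_j(1+2/J)$, (3.2) and (3.3) give $\|\mathcal Lw_N\|\le(A+o(1))\ell^{-3/2}$. By (3.12), $\liminf\sqrt N\ell^{3/2}\Delta_N\le A/\mu$. Now let $A\downarrow K^{3/2}$.

If $\zeta=0$ a.s., then $\xi_a$ is bounded. So is $E(\xi_a\mid U,\delta)=\delta/g(U)$ on $\{U\le a\}$, and hence $\rho=2$. Take $t_j=2^{k_j}$, with $k_j\in[m,2m]$ spaced as before. Lemma 6 gives $|Z_{t_j}|\le t_j^{-1/2-\beta}$ for all $j$ with probability tending to one. Step 1 and (3.12) then suffice. This proves (2.2).

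For the second assertion, take $\beta<\min(\varepsilon,1/\rho-1/2)$. By (3.15) and (a), $Z_N\ge N^{1/\rho-1-\beta}$ infinitely often. Apply (3.6). □

**Proof of Theorem 3.** We arrange that $Z_N$ can be small only if a fraction with a small denominator is close to a quadratic irrational.

Put $u_j=\sqrt2\cdot2^{-2^j}$ for $j\ge j_0$, where $u_{j_0}<\min(p_0,1/2)$. Define

$$Q(u)=u+u_j\ \text{ on }(u_{j+1},u_j],\qquad Q(u)=u+1\ \text{ on }(u_{j_0},1).$$

The density of $F$ takes only the values 0 and 1, and successive pieces of its support are separated by gaps. The df $F$ satisfies **B** and is not Pareto on the window. Take $a\in(u_{j_0},p_0)$.

Choose numbers $g_j$ with $g_{j_0-1}=1$ and $0<g_j\le g_{j-1}u_j^{42}$. Let $G$ equal $g_j$ on the $j$th piece and 1 on the last piece. Let it be linear on the gaps, with $G(0)=0$. Then $G$ is continuous, $a_G=a_F=0$, $b_G\le b_F$ and $\gamma\ge1/2$.

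Let $m_j$ be the number of $l\le N$ with $V_l\le g_j$ and $U_l>u_{j+1}$. Let $\hat\theta_j$ be the fraction of these with $U_l\le u_j$, and put $\hat\theta_j=0$ if $m_j=0$. The factors of (1.1) from the $j$th piece telescope to $1-\hat\theta_j$. Also, $\hat\theta_j$ is the mean of the first $m_j$ terms of an i.i.d. Bernoulli sequence with parameter

$$\theta_j=\frac{u_j-u_{j+1}}{1-u_{j+1}}\le u_j-\frac{u_{j+1}}2.$$

By Hoeffding's inequality, almost surely only finitely many pairs $(j,m)$ with $m\ge1/u_j$ have a sample mean farther than $m^{-1/3}$ from $\theta_j$.

Call the range $1/g_j\le N<1/g_{j+1}$ *stage $j$*. Almost surely, two facts hold throughout stage $j$ for all large $j$.

- No observed $U_l$ is at most $u_{j+1}$. Indeed, the probability of such an observation is at most $u_{j+1}$, which is summable.
- For all $i<j$, $m_i\ge u_j^{-42}/4$. This is Chernoff's bound for the number of $l\le\lceil1/g_j\rceil$ with $V_l\le g_{j-1}$ and $U_l>1/2$.

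Hence $|\hat\theta_i-\theta_i|\le2u_j^{14}$ for $i<j$. The piece $(u_{j_0},a]$ and the average of the $\chi_l$ contribute errors $O(\sqrt{\ell/N})=O(u_j^{14})$. Multiplying the factors gives

$$e^{-Z_N}=\frac{1-\hat\theta_j}{1-u_j}+O(ju_j^{14}).\tag{3.16}$$

If $m_j=0$, then $|\hat\theta_j-u_j|=u_j$. If $m_j\ge(4/u_{j+1})^3$, then $|\hat\theta_j-u_j|\ge u_{j+1}/4$. In the remaining case we use the inequality $|\sqrt2-k/m|\ge1/(4m^2)$, valid for all integers $k$ and $m\ge1$. It gives

$$|\hat\theta_j-u_j|\ge\frac{2^{-2^j}}{4m_j^2}\ge cu_ju_{j+1}^6\ge cu_j^{13}.$$

By (3.16) and (3.6), $\Delta_N\ge cu_j^{13}$ throughout every sufficiently late stage $j$.

Eventually $n\ge N/4$. For (i), choose $g_j$ so small that $r_n\le u_j^{14}$ whenever $n\ge1/(4g_j)$. For (ii), take $g_j=u_j^{100}$. Then $\int G^{-\eta}dF\le1+\sum_ju_j^{1-100\eta}<\infty$ for $\eta<1/100$, and $\Delta_N\ge cN^{-0.13}$ for all large $N$. □
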